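# Limits of Rediscovering Block-Structured Process Models with Probabilistic Behavioural Relations

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm IMin of Leemans, Fahland and van der Aalst discovers process trees by averaging estimated probabilities of behavioural relations. For their class of trees, they proved that IMin rediscovers a model with $n$ activities from any noise-free, directly-follows complete log in which every activity occurs at least about $n^2/2$ times. They conjectured that this frequency condition can be dropped. We show that the conjecture is false: the number of occurrences required in the worst case is $4n^2/27+O(n)$. For loop-free trees with $n\ge3$ activities it is exactly $n-2$. On random logs of a single loop, IMin needs quadratically many traces where the basic Inductive Miner needs a constant number. We also characterise which estimates of the same form preserve rediscoverability, and prove that the conjectured guarantee holds when the average is replaced by a minimum.

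**Keywords:** process discovery, process trees, rediscoverability, completeness, lower bounds

## 1 Introduction

An event log records some of the executions of a process, and process discovery tries to recover a model of the process from it. A basic measure of a discovery algorithm is how much a log must contain before the result is certain to have the language of the process. If it has that language, the process is *rediscovered*.

For a class $C_R$ of process trees, the Inductive Miner (IM) [4] only needs a noise-free log that is directly-follows complete. To cope with smaller logs, Leemans, Fahland and van der Aalst introduced IMin [5]. It estimates how probable each relation between two activities is, and splits the activities where the average probability is highest. IMin needed fewer traces than IM in their experiments, but its guarantee is weaker. The log must be directly-follows complete, and each of the $n$ activities must occur at least $2\lfloor n^2/4\rfloor$ times [5, Theorem 7, Corollary 12]. Conjecture 13 of [5] says that the second condition is superfluous. Section 4 of [5] leaves open which other probability estimates would be acceptable.

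In this paper, we determine how far the guarantee can be improved. For trees in $C_R$ and noise-free logs, we prove the following.

- The least frequency that makes every directly-follows complete log sufficient lies between $4n^2/27-2n$ and $4n^2/27+2$ (Theorem 6).
- For loop-free trees with $n\ge 3$, it is exactly $n-2$ (Theorem 9). The conjecture already fails for four activities.
- On random logs of a sequence with one redo activity, IMin has a sharp threshold at a quadratic number of traces (Theorem 11).
- Consider estimates that depend on the same data as those of [5] and rule out the same relations. They give rediscoverability from directly-follows complete logs with sufficiently frequent activities exactly when the probability of each observed relation tends to 1. They cannot satisfy the conjecture if they leave any doubt about non-adjacent activities of mean frequency at least 2 (Theorem 13).
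- With the original estimates and a minimum in place of the average, the conjecture holds, and a best cut can be found in polynomial time (Theorem 14).

Section 2 discusses related work. Sections 3 and 4 recall process trees and behavioural relations. Section 5 describes IMin and the cuts it must select in order to succeed. Section 6 proves the results, and Section 7 concludes.

## 2 Related Work

Rediscoverability from directly-follows complete logs was proved for the $\alpha$ algorithm in [1] and for IM in [4]. IMin, later called IMc [3], is due to [5], whose bound is the best that we know of for this algorithm. We take from [5] the notion of a conforming cut, the lemma on log splitting, and the strategy of finding a misclassified pair in every wrong cut. Our Lemma 3 is a counting version of its Lemma 8. Our Lemma 4 isolates the combinatorial content of its Lemmas 9 and 10.

The closest later work is that of Brons, Scheepens and Fahland [2]. Using different scores and logs with deviations, they observe that an average can favour a wrong cut in which a few pairs score badly. As a remedy, they subtract a standard deviation. Our counterexamples show that such failures occur in IMin itself, on logs that have no deviations and lack no directly-follows pair, and we determine the frequency at which they stop.

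Van der Werf et al. [6] ask for guarantees that relate the quality of a log to the quality of the discovered model. Our thresholds are guarantees of this kind. They concern IMin as specified in [5] and its appendices, rather than a particular implementation.

## 3 Event Logs, Process Trees and Completeness

**Logs.** A log $L$ is a finite multiset of traces, which are sequences of activities. We write $|a|$ for the number of occurrences of activity $a$ in $L$, and $least(L)$ for the smallest of these numbers.

**Process Trees.** The leaves of a process tree are activities or the silent step $\tau$. Its operators are exclusive choice $\times$, sequence $\to$, interleaving $\wedge$ and loop $\circlearrowleft$. The tree $\circlearrowleft(M_1,\dots,M_m)$ executes its *body* $M_1$. It then executes, any number of times, one of its *redo* children $M_2,\dots,M_m$ followed by the body. A tree $M$ has alphabet $\Sigma(M)$ and language $\mathcal L(M)$.

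For a tree or a log, $Start$ and $End$ are the sets of first and last activities of its traces. A tree belongs to $C_R$ if it has no $\tau$, no activity labels two leaves, and every loop body has disjoint start and end activities.

We take trees of $C_R$ in *normal form*, which does not change their languages [5, Definition 5]. Every operator has at least two children, and no $\times$, $\to$ or $\wedge$ node has a child with the same operator. No loop body has root $\circlearrowleft$, and no redo child has root $\times$.

**Directly-Follows Graphs.** The *graph* of a tree or log has an edge $a\mapsto b$ if $b$ comes immediately after $a$ in some trace. Its transitive closure is $\mapsto^+$. Every activity lies on a path from a start activity to an end activity.

Let $M=\oplus(M_1,\dots,M_m)\in C_R$. By the semantics of the operators, the graph of $M$ restricted to $\Sigma(M_i)$ is the graph of $M_i$. The edges between different children are:

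- none, for $\times$;
- the pairs in $End(M_i)\times Start(M_{i+1})$, for $\to$;
- all pairs, for $\wedge$;
- the pairs in $End(M_1)\times Start(M_j)$ and $End(M_j)\times Start(M_1)$ with $j\ge2$, for $\circlearrowleft$.

Hence the graph is weakly connected unless $\oplus=\times$. It is strongly connected exactly when $\oplus\in\{\wedge,\circlearrowleft\}$.

**Completeness.** We call $L$ a *complete log of $M$* if all its traces are in $\mathcal L(M)$ and it has the same activities, edges, start activities and end activities as $M$. So "complete" always means noise-free and directly-follows complete. IM rediscovers every $M\in C_R$ from every complete log [4].

**Cuts.** A *cut* $(\oplus,\Sigma_1,\Sigma_2)$ of a log consists of an operator and a partition of the activities into two non-empty parts. A pair of activities *crosses* the cut if it has one member in each part. As in [5, Appendices A and B], two restrictions apply.

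- Each part of a $\wedge$-cut contains a start activity and an end activity.
- A $\circlearrowleft$-cut has $Start(L)\cup End(L)\subseteq\Sigma_1$. It also specifies sets $S_2,E_2\subseteq\Sigma_2$, the proposed start and end activities of the redo part.

A cut *conforms* to $M=\oplus(M_1,\dots,M_m)$ if its operator is $\oplus$, it splits no $\Sigma(M_i)$, and, for $\to$, the children in $\Sigma_1$ precede those in $\Sigma_2$. Conformance does not depend on $S_2$ and $E_2$.

## 4 Behavioural Relations

For distinct activities $a$ and $b$, let
$$z(a,b)=\frac{|a|+|b|}{2},\qquad \varepsilon(a,b)=\frac1{z(a,b)+1}=\frac{2}{|a|+|b|+2}\le\frac12 .$$
Up to exchanging $a$ and $b$, the graph of the log places the pair in exactly one row of Table 1. The row gives a probability to each of seven relations. We call the relation with the bold entry the *observed* relation. Both $\circlearrowleft_i$ and $\circlearrowleft_s$ belong to the loop operator.

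**Table 1:** The estimates of [5], with $\varepsilon=\varepsilon(a,b)$. Edges and paths that are neither listed nor implied are absent.

| Row | Graph | $\times$ | $\to(a,b)$ | $\to(b,a)$ | $\circlearrowleft_i$ | $\circlearrowleft_s(a,b)$ | $\circlearrowleft_s(b,a)$ | $\wedge$ |
|---|---|---|---|---|---|---|---|---|
| 1 | no path | **1−ε** | ε/6 | ε/6 | ε/6 | ε/6 | ε/6 | ε/6 |
| 2 | $a\mapsto^+b$ | 0 | **1−ε** | 0 | ε/4 | ε/4 | ε/4 | ε/4 |
| 3 | $a\mapsto^+b,\ b\mapsto^+a$ | 0 | 0 | 0 | **1−ε** | ε/3 | ε/3 | ε/3 |
| 4 | $a\mapsto b$ | 0 | **1−ε** | 0 | 0 | ε/2 | 0 | ε/2 |
| 5 | $a\mapsto b,\ b\mapsto^+a$ | 0 | 0 | 0 | 0 | **1−ε** | 0 | ε |
| 6 | $a\mapsto b,\ b\mapsto a$ | 0 | 0 | 0 | 0 | 0 | 0 | **1** |

## 5 Algorithm

We first restate IMin in terms of the loss of a cut. We then show that its success depends on selecting conforming cuts.

### 5.1 The Loss of a Cut

A cut *predicts* relations for each crossing pair $a\in\Sigma_1$, $b\in\Sigma_2$. Cuts with operators $\times$, $\to$ and $\wedge$ predict $\times$, $\to(a,b)$ and $\wedge$, respectively. Following [5, Definition 2 and Appendix A.2], a loop cut predicts

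- $\circlearrowleft_s(a,b)$ if $(a,b)\in End(L)\times S_2$;
- $\circlearrowleft_s(b,a)$ if $(b,a)\in E_2\times Start(L)$;
- $\circlearrowleft_i$ if neither applies.

A pair can receive two predictions only if $a\in Start(L)\cap End(L)$.

**Definition 1.** *The* weight *of a crossing pair is the total probability of its predicted relations, and its* loss *is one minus its weight. The pair* agrees *with the cut if its observed relation is predicted, and is a* conflict *otherwise. The* loss $\lambda(c)$ *of a cut $c$ is the mean loss of its crossing pairs.*

The accumulated probability of [5] is $1-\lambda(c)$. Table 1 gives three facts.

- **(T1)** An agreeing pair has loss $0$ in a $\wedge$-cut, and loss $\varepsilon$ in any other cut.
- **(T2)** A conflict has loss at least $1-\varepsilon\ge\varepsilon$.
- **(T3)** A conflict whose observed or predicted relation is $\times$ or $\to$ has loss at least $1-\varepsilon/2$. We call such a conflict *heavy*.

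If all traces of $L$ equal $\langle a\rangle$, IMin returns $a$. Otherwise it selects a cut $(\oplus,\Sigma_1,\Sigma_2)$ of least loss, splits $L$ into logs $L_1,L_2$ over the two parts, and returns $\oplus(\mathrm{IMin}(L_1),\mathrm{IMin}(L_2))$. Splitting distributes the traces for $\times$, projects them for $\to$ and $\wedge$, and divides them into maximal segments over one part for $\circlearrowleft$.

We set the optional threshold $h$ of [5] to 0, as in its experiments. All our bounds hold for every way of breaking ties.

*Example 2.* The log
$$[\langle x\rangle,\langle y,a\rangle,\langle a,y\rangle,\langle y,b\rangle,\langle b,y\rangle]$$
is a complete log of $\times(x,\wedge(y,\times(a,b)))$. A conforming cut separates $x$ from the rest and has loss $\frac13(\frac25+\frac25+\frac27)>\frac13$. The cut $(\wedge,\{y\},\{x,a,b\})$ has loss $\frac13(1-\frac1{21})<\frac13$. So IMin selects a non-conforming cut. By Lemma 5 below, this refutes Conjecture 13 of [5].

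### 5.2 Conflicts and Conformance

In this subsection, $M=\oplus(M_1,\dots,M_m)\in C_R$ and $L$ is a complete log of $M$. Nothing here depends on the numerical entries of Table 1.

**Lemma 3.** *Let $\{A,B\}$ and $\{A',B'\}$ be partitions of one set into two non-empty parts. At least $\min(|A'|,|B'|)$ pairs cross both.*

*Proof.* If $B'$ meets both $A$ and $B$, every element of $A'$ forms such a pair with some element of $B'$. The same holds with $A'$ and $B'$ exchanged. If neither meets both $A$ and $B$, the partitions coincide. □

**Lemma 4.** *Every conforming cut is free of conflicts, given suitable $S_2,E_2$ in the loop case. Every cut that is free of conflicts conforms.*

*Proof.* The first claim follows from the list of edges in Section 3. For a loop, let $S_2$ and $E_2$ be the start and end activities of the redo children in $\Sigma_2$. No crossing pair has edges in both directions, because $Start(M_1)\cap End(M_1)=\emptyset$.

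Conversely, let $c$ be free of conflicts. By Lemma 3, some pair crosses both $c$ and a conforming cut, so $c$ has operator $\oplus$.

*Case $\oplus\ne\circlearrowleft$.* Suppose that $c$ splits $\Sigma(M_i)$. By Lemma 3, some pair crosses both $c$ and a conforming cut of $M_i$, whose operator differs from $\oplus$.

For $\oplus\in\{\times,\to\}$, no path leaves $\Sigma(M_i)$ and returns, so the pair has the same observed relation in $M$ as in $M_i$. For $\oplus=\wedge$, the pair lacks one of its two edges in $M_i$, and hence in $M$. Either way it is a conflict. So no child is split. For $\to$, children in the wrong order would also give a conflict.

*Case $\oplus=\circlearrowleft$.* As $c$ has no conflict, its crossing edges are exactly $End(L)\times S_2$ and $E_2\times Start(L)$, and no crossing pair has both edges. A redo child has a weakly connected graph and contains no start or end activity of $L$, so it is not split.

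Suppose that $\Sigma_2$ meets the body. Take a trace of $M_1$ that meets $\Sigma_2$, and in it a maximal segment over $\Sigma_2$, running from $x$ to $y$. The trace begins and ends in $\Sigma_1$, so $x\in S_2$ and $y\in E_2$. Within the graph of $M_1$, every end activity therefore reaches every start activity via $x$ and $y$, and this graph is strongly connected.

By the normal form, $M_1$ has root $\wedge$. Then $x$ has edges in both directions with a start activity of another child of $M_1$. That activity lies in $\Sigma_1$, a contradiction. □

We use the following result on log splitting [5, Lemma 11]. If a cut conforms to $M$, then splitting $L$ gives complete logs of trees $M',M''$ such that $\oplus(M',M'')$ has normal form $M$.

These trees arise by grouping the children of $M$. They are therefore in $C_R$, and are loop-free if $M$ is. Splitting also preserves every count $|a|$. By induction, *IMin rediscovers $M$ if it selects a conforming cut at every step.* For lower bounds, we need to know that a wrong first cut cannot be repaired later.

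**Lemma 5.** *Let $c=(\otimes,\Sigma_1,\Sigma_2)$ be a cut of $L$ that does not conform to $M$. Then $\mathcal L(\otimes(T_1,T_2))\ne\mathcal L(M)$ for all process trees $T_1,T_2$ with $\Sigma(T_i)\subseteq\Sigma_i$, including trees with silent steps.*

*Proof.* Suppose that the languages are equal. Then $\otimes(T_1,T_2)$ has the graph of $L$, and each activity of $\Sigma_i$ occurs in a trace of $T_i$. If $\otimes\neq\circlearrowleft$, every crossing pair therefore agrees with $c$, contradicting Lemma 4.

Let $\otimes=\circlearrowleft$. As $\mathcal L(T_1)\subseteq\mathcal L(M)$, the tree $T_1$ has no empty trace. Put $S_2=Start(T_2)$ and $E_2=End(T_2)$. The crossing edges are exactly $End(L)\times S_2$ and $E_2\times Start(L)$, and the graph is strongly connected. So $M$ has root $\circlearrowleft$ or $\wedge$.

If the root is $\circlearrowleft$, then $Start(L)\cap End(L)=\emptyset$. The cut with these sets has no conflict, again contradicting Lemma 4.

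If the root is $\wedge$, take a child that meets $\Sigma_2$. Take a trace of $M$ that first executes this child completely, passing through $\Sigma_2$. Its prefix before the first activity of $\Sigma_2$ belongs to $\mathcal L(\circlearrowleft(T_1,T_2))$. It does not belong to $\mathcal L(M)$, since it omits the other children. □

## 6 Rediscoverability

We first determine the frequency that IMin needs on all of $C_R$ and on loop-free trees. We then turn to random logs, to other probability estimates, and to another way of accumulating them.

### 6.1 The Frequency Required for $C_R$

Let $\kappa(n)$ be the least $k\ge1$ such that IMin rediscovers every $M\in C_R$ with $n$ activities from every complete log with $least(L)\ge k$. In this notation, [5] proves $\kappa(n)\le2\lfloor n^2/4\rfloor$ and conjectures $\kappa(n)=1$.

**Theorem 6.** *For all $n\ge2$,*
$$\frac{4n^2}{27}-2n<\kappa(n)\le\frac{4n^2}{27}+2 .$$

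A wrong cut pays for its conflicts, but gains if its crossing pairs contain frequent activities. We first bound this gain for all frequencies (Lemma 7). We then nearly attain the bound with a cut that has one conflict and separates a frequent third of the activities from the rest (Lemma 8).

**Lemma 7.** *Let $M\in C_R$ have $n\ge2$ activities, and let $L$ be a complete log of $M$ with $least(L)\ge k>4n^2/27+1$. Then IMin selects a conforming cut.*

*Proof.* Let $\delta=1/(k+1)$, so that $\varepsilon\le\delta$ for all pairs. Let $c$ be a conforming cut without conflicts, and let $c'$ be a non-conforming cut with parts $A$ and $B$. By Lemma 4, $c'$ has a conflict. If $M$ has root $\wedge$, then $\lambda(c)=0<\lambda(c')$. So assume that it does not. Then $\lambda(c)\le\delta$ by (T1).

*Case $c'$ is a $\wedge$-cut.* Every pair that crosses both cuts is a conflict of $c'$. By Lemma 3 and (T2),
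$$\lambda(c')\ge\frac{1-\delta}{\max(|A|,|B|)}\ge\frac{k\delta}{n-1}>\delta,$$
because $4n^2/27+1>n-1$ for all $n$.

*Case $c'$ is not a $\wedge$-cut.* For each activity put
$$u_a=\frac{2(k+1)}{|a|+k+2}\in(0,1].$$
Then
$$\delta u_au_b\le\varepsilon(a,b)\le\delta\min(u_a,u_b).\tag{1}$$
The right inequality follows from $|a|,|b|\ge k$. After clearing denominators, the left one reads $(|a|-k)(|b|-k)\ge0$.

Let $\alpha=|A|/n$, and let $u$ and $v$ be the means of $u_a$ over $A$ and over $B$. By (1), $\lambda(c)/\delta$ is at most the mean of $u_a$ over either part of $c$. It is therefore at most the mean over all activities:
$$\lambda(c)\le\delta\,(\alpha u+(1-\alpha)v).\tag{2}$$

Every pair crossing $c'$ has loss at least $\varepsilon$. A conflict exceeds this by at least $1-2\delta=(k-1)\delta$. By (1),
$$\lambda(c')\ge\delta\left(uv+\frac{k-1}{\alpha(1-\alpha)n^2}\right).\tag{3}$$

The expression $\alpha u+(1-\alpha)v-uv$ is affine in each of $u$ and $v$, so its maximum on $[0,1]^2$ is attained at a corner. Hence
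$$\alpha(1-\alpha)\bigl(\alpha u+(1-\alpha)v-uv\bigr)\le\alpha(1-\alpha)\max(\alpha,1-\alpha)\le\frac4{27}<\frac{k-1}{n^2}.$$
Together with (2) and (3), this gives $\lambda(c)<\lambda(c')$. □

**Lemma 8.** *Let $n\ge14$ and $k=\lfloor4n^2/27-2n\rfloor$. There are a tree $M\in C_R$ with $n$ activities and a complete log $L$ of $M$ with $least(L)=k$ on which IMin selects a non-conforming cut.*

*Proof.* Note that $k\ge1$. Let $Q=\lfloor n/3\rfloor\ge4$ and $P=n-Q$, and define
$$R=\to(r_1,\dots,r_{P-2}),\qquad D=\circlearrowleft(\to(d_1,\dots,d_{Q-2}),d_{Q-1}),$$
$$M=\circlearrowleft\bigl(\to(s,e),\ \to(\times(R,D),g)\bigr).$$
This tree is in $C_R$, is in normal form, and has $n$ activities. For $t\ge k$, let $L$ consist of the single trace
$$s\,e\ (r_1\cdots r_{P-2}\,g\,s\,e)^k\ d_1\cdots d_{Q-2}\,(d_{Q-1}\,d_1\cdots d_{Q-2})^t\ g\,s\,e .$$
It is a complete log of $M$, with $|r_i|=k$, $|g|=k+1$, $|s|=|e|=k+2$ and $|d_i|\ge t$.

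Every conforming cut $c$ has $\Sigma_1=\{s,e\}$. Whatever $S_2$ and $E_2$ are, each crossing pair containing $g$ or an $r_i$ has loss at least $1/(k+3)$, by (T1) and (T2). As $P\ge2n/3$,
$$\lambda(c)\ge\frac{P-1}{(n-2)(k+3)}\ge\frac{2}{3(k+3)}.\tag{4}$$

Now take the loop cut $c'$ with $\Sigma_2=\Sigma(D)\cup\{g\}$, $S_2=\{d_1\}$ and $E_2=\{g\}$. Its parts have sizes $P$ and $Q$. The graph is strongly connected, and the crossing edges are $e\mapsto d_1$, $g\mapsto s$ and $r_{P-2}\mapsto g$. So $\{r_{P-2},g\}$ is the only conflict. Pairs containing a $d_i$ have loss $o(1)$ as $t\to\infty$. Therefore
$$\lambda(c')\le\frac1{PQ}\left(1+\frac{P-1}{k+1}\right)+o(1).\tag{5}$$

Using $2n/3\le P\le(2n+2)/3$ and $Q\ge(n-2)/3$, we obtain
$$(k+3)\left(1+\frac{P-1}{k+1}\right)\le k+2P+1\le\frac{4n^2}{27}-\frac{2n}3+\frac73<\frac{4n^2}{27}-\frac{8n}{27}\le\frac23PQ .$$
By (4) and (5), for large $t$ the cut $c'$ has smaller loss than every conforming cut. □

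*Proof (of Theorem 6).* Let $k=\lfloor4n^2/27\rfloor+2$. Lemma 7 applies at every step of the recursion, because splitting preserves counts and shrinks the alphabet. This proves the upper bound. The lower bound follows from Lemmas 8 and 5 for $n\ge14$, and is negative for $n\le13$. □

For the trees with 15 activities used in the experiments of [5], the sufficient frequency falls from 112 to 35.

### 6.2 Trees without Loops

Define $\kappa_0(n)$ like $\kappa(n)$, but for loop-free trees of $C_R$ only. IMin is unchanged and may still select loop cuts.

**Theorem 9.** *For all $n\ge3$, $\kappa_0(n)=n-2$.*

The upper bound rests on the next lemma. Its proof improves a wrong cut by moving activities across it, and is given in Appendix A.

**Lemma 10.** *Let $M\in C_R$ be loop-free with $n\ge2$ activities, and let $L$ be a complete log of $M$ with $least(L)\ge n-2$. Then IMin selects a conforming cut.*

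*Proof (of Theorem 9).* Lemma 10 and induction give $\kappa_0(n)\le n-2$. Equality is trivial for $n=3$, and follows from Example 2 for $n=4$.

For $n\ge5$, let $k=n-3$ and
$$M=\times(x,\wedge(y,\times(a_1,\dots,a_{n-2}))).$$
Let $L$ contain $\langle x\rangle$ exactly $k$ times, each $\langle y,a_i\rangle$ once, and each $\langle a_i,y\rangle$ exactly $k-1$ times. This log is complete and has $least(L)=k$.

A conforming cut separates $x$ from the rest. Its $n-1$ pairs have total loss $(n-2)/(k+1)+\varepsilon(x,y)>1$. The $\wedge$-cut that separates $y$ from the rest also has $n-1$ pairs, with total loss $1-\varepsilon(x,y)/6<1$. By Lemma 5, IMin fails. □

### 6.3 Random Logs

The log of Lemma 8 has very uneven frequencies. A quadratic requirement also arises without them. For $n\ge4$, let
$$M_n=\circlearrowleft(\to(a_1,\dots,a_{n-1}),r).$$
Generate traces independently, taking the redo step with a fixed probability $\rho\in(0,1)$ after each execution of the body.

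**Theorem 11.** *Fix $\gamma>0$ and put $\gamma^*=\dfrac{(1-\rho)^2}{8(1+\rho)}$. As $n\to\infty$, the probability that IMin rediscovers $M_n$ from $\lceil\gamma n^2\rceil$ traces tends to $0$ if $\gamma<\gamma^*$, and to $1$ if $\gamma>\gamma^*$. For every $n\ge 4$, IM rediscovers $M_n$ from $N$ traces with probability at least $1-(1-\rho)^N$.*

For $\rho=1/2$, IMin thus needs about $n^2/48$ traces, while ten traces give IM a success probability above $0.999$. We first prove a deterministic criterion.

**Lemma 12.** *Let $L$ consist of $N$ traces of $M_n$, with $R=|r|\ge1$, and put $G=(N+R)(N+2R+2)/N$. IMin fails to rediscover $M_n$ if $G<\frac12\lfloor(n-1)^2/4\rfloor$, and succeeds if $G>n^2/8$.*

*Proof.* Put $m=n-1$. The log is complete, its graph is a cycle, and $|a_i|=N+R$. Pairs inside the body have $\varepsilon=\varepsilon_b=1/(N+R+1)$. Pairs containing $r$ have $\varepsilon=\varepsilon_r=2/(N+2R+2)$. A calculation gives
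$$\varepsilon_r-\varepsilon_b=(1-\varepsilon_b)/G.\tag{6}$$
The best conforming cut has loss $\varepsilon_r$.

Let $t=\lfloor m/2\rfloor$. The loop cut with $\Sigma_2=\{a_2,\dots,a_{t+1},r\}$ and $S_2=E_2=\{r\}$ has exactly two conflicts, both inside the body. Summed over its crossing pairs, the loss minus $\varepsilon_r$ is at most
$$2(1-\varepsilon_b)-t(m-t)(\varepsilon_r-\varepsilon_b).$$
By (6), this is negative if $G<t(m-t)/2$. Lemma 5 gives the first claim.

Now let $G>n^2/8$. In a cut that is not a loop cut, all crossing pairs are conflicts, so its loss is at least $1-\varepsilon_r>\varepsilon_r$.

In a non-conforming loop cut, the path $a_1,\dots,a_m$ enters and leaves $\Sigma_2$. This gives two pairs of weight 0, and all other pairs have loss at least $\varepsilon_b$. There are at most $n^2/4$ crossing pairs, so the loss is at least $\varepsilon_b+8(1-\varepsilon_b)/n^2$. By (6), this exceeds $\varepsilon_r$. Hence the first cut conforms.

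The later cuts are cuts of a plain sequence, in which all pairs have $\varepsilon=\varepsilon_b$. There, agreeing pairs have loss $\varepsilon_b$ and conflicts have larger loss by (T3). So these cuts conform as well. □

*Proof (of Theorem 11).* By the law of large numbers, $R/N\to\rho/(1-\rho)$ in probability. Hence $G/N\to(1+\rho)/(1-\rho)^2$ and $G/n^2\to\gamma/(8\gamma^*)$, and Lemma 12 applies. The log is complete as soon as $r$ occurs, which gives the claim for IM. □

### 6.4 Other Probability Estimates

Next, we ask whether other entries in Table 1 would do better. A *probability table* gives a probability distribution on the seven relations for each row and each $z\in\{1,\frac32,2,\dots\}$. It must be consistent under exchanging $a$ and $b$, and zero wherever Table 1 is zero.

Let $\delta_i(z)$ be one minus the probability of the observed relation in row $i$. Necessarily $\delta_6=0$. An agreeing pair in row $i$ has loss $\delta_i(z)$, and a conflict has loss at least $1-\delta_i(z)$.

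A table is *acceptable* if Theorem 7 of [5] holds for it. That is, for every $M\in C_R$ there is a $k$ such that IMin, using this table, rediscovers $M$ from all complete logs with $least(L)\ge k$.

**Theorem 13.**

*(a) A probability table is acceptable if and only if $\delta_i(z)\to0$ as $z\to\infty$, for each $i\le5$.*

*(b) If IMin, using a probability table, rediscovers every $M\in C_R$ from every complete log, then $\delta_1(z)=\delta_2(z)=\delta_3(z)=0$ for all $z\ge2$.*

Rows 1–3 are those in which the two activities were never seen next to each other. By (b), a table satisfying the conjecture must treat this observation as certain from $z=2$ onwards.

*Proof.* *(a), sufficiency.* We argue as in [5]. Let $least(L)\ge k$, and let $\eta$ be the supremum of all $\delta_i(z)$ with $z\ge k$. By Lemma 4, some conforming cut has loss at most $\eta$, and every non-conforming cut has loss at least $4(1-\eta)/n^2$. For large $k$, the second bound is larger at every step.

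*(a), necessity.* Suppose that $\delta_i(z)\ge\eta>0$ for arbitrarily large $z$. Fix $m$ with $2/(5m+1)\le\eta/6$, and let
$$B_j=\to(\times(a_j,a_j'),\times(b_j,b_j'),e_j),\qquad K=\wedge(B_1,\dots,B_{2m}).$$
Choose $M$ from the following list so that row $i$ appears in its line.

| $M$ | Row of $x$ or $x'$ with $b_j$ | Row of $x$ or $x'$ with $a_j$ |
|---|---|---|
| $\times(K,x,x')$ | 1 | 1 |
| $\to(\times(x,x'),K)$ | 2 | 4 |
| $\circlearrowleft(K,x,x')$ | 3 | 5 |

Fix a complete log of $M$. In the loop case, let each trace take exactly one redo step. For large $z$ with $\delta_i(z)\ge\eta$, add traces of the same kind until $|x|=|x'|=\lfloor z\rfloor$ and $K$ has been executed at least $2\lfloor z\rfloor$ times. Resolve the choices in the added traces so that $|a_j|=|b_j|=\lceil z\rceil$ for all $j$. Then $least(L)\ge\lfloor z\rfloor-1$, and the listed pairs have mean frequency exactly $z$.

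One part of any conforming cut is $\{x\}$, $\{x'\}$ or $\{x,x'\}$. So the listed pairs in row $i$ make up a fraction at least $2m/(10m+1)\ge1/6$ of its crossing pairs. Each of them agrees with the cut, or lies in row 5 and has weight 0. The loss of the cut is therefore at least $\eta/6$.

Now consider the $\wedge$-cut with $x$ and $B_1,\dots,B_m$ in one part. Both parts contain start and end activities. Of its $(5m+1)^2$ crossing pairs, at least $(5m)^2$ have loss 0, so its loss is less than $2/(5m+1)\le\eta/6$. By Lemma 5, IMin fails on the fixed tree $M$ for arbitrarily large $least(L)$.

*(b).* Such a table is acceptable, so all $\delta_i$ tend to 0. Suppose that $\eta=\delta_i(z)>0$ for some $i\le3$ and $z\ge2$. Take $m>8/\eta$ and $A=\to(a_1,\dots,a_m)$, and choose $M$ and a rival cut as follows.

| $i$ | $M$ | Rival cut, with $\Sigma_2=\{f\}$ | Its conflicts |
|---|---|---|---|
| 1 | $\times(b,\to(\times(A,d),f))$ | $\to$ | $\{b,f\}$ |
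| 2 | $\to(\times(A,d),\times(b,\to(d',f)))$ | $\to$ | $\{b,f\}$ |
| 3 | $\circlearrowleft(\to(s,\times(A,f),e),b)$ | $\circlearrowleft$, with $S_2=E_2=\{f\}$ | $\{s,f\},\{e,f\}$ |

Each tree has a complete log in which $b$ and every $a_j$ occur at most twice. By adding traces, we can reach $|a_j|=\lceil z\rceil$ and $|b|=\lfloor z\rfloor$, and then increase $|f|$ without changing these counts.

In each case the conforming partition is unique and has at most $3(m+1)$ crossing pairs. The $m-1$ pairs $\{a_j,b\}$ with $j<m$ lie in row $i$ and have loss $\eta$. As $m>8$, every conforming cut has loss at least $\eta/4$.

All pairs crossing the rival cut contain $f$. Its loss is therefore at most $2/m+o(1)$ as $|f|\to\infty$, which is eventually below $\eta/4$. By Lemma 5, IMin fails. □

### 6.5 Replacing the Average

The frequency requirement can be removed without changing Table 1. Let IMin$^*$ be IMin, except that it selects a cut with the highest *score*, defined as the minimum weight of a crossing pair.

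**Theorem 14.** *IMin$^*$ rediscovers every $M\in C_R$ from every complete log. For any log with at least two activities, a cut of highest score can be found in polynomial time.*

*Proof.* A cut without conflicts has score at least $1/2$. By Table 1, a conflict has weight at most $1/2$. Equality requires a $\wedge$-cut and a pair in row 5 whose activities both occur once.

If $M$ has root $\wedge$, conforming cuts score 1 and win. Otherwise, by Lemma 4, it remains to exclude a tie with a $\wedge$-cut. By Lemma 3, such a cut has a conflict whose activities lie in different children of $M$.

This pair can be in row 5 only if $M$ is a loop and the pair contains a start or end activity of $M$. In a complete log, that activity occurs at least twice: once at the boundary of a trace, and once where a redo part is entered or left. So the weight is below $1/2$. Hence every selected cut conforms.

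The weights take $O(n^2)$ values. For the second claim it therefore suffices to find, for a given $\theta$, a cut with all weights at least $\theta$ if there is one.

- For $\times$ and $\wedge$, join two activities if the relation has probability below $\theta$. The parts must be unions of connected components. For $\wedge$, try all choices of a start and an end activity for each part.
- For $\to$, draw an arc from $a$ to $b$ if $\to(a,b)$ has probability below $\theta$. We need a non-empty proper subset $\Sigma_1$ that no arc leaves. It can be found from the strongly connected components.
- For $\circlearrowleft$, let $F=Start(L)\cup End(L)$. Call $b\notin F$ *eligible* if one of its four possible memberships in $S_2$ and $E_2$ gives weight at least $\theta$ with every activity of $F$. Join two activities outside $F$ if $\circlearrowleft_i$ has probability below $\theta$. The possible sets $\Sigma_2$ are exactly the non-empty unions of components that consist of eligible activities. □

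*Example 15.* IMin$^*$ also handles the incomplete running example of [5], which is the log
$$[\langle c,d,e,f,d,e,f,d,e\rangle,\langle b,a,d,e\rangle,\langle a,b,d,e,f,d,e\rangle,\langle c,g\rangle]$$
of $\to(\times(\wedge(a,b),c),\times(\circlearrowleft(\to(d,e),f),g))$. The conforming cut $(\to,\{a,b,c\},\{d,e,f,g\})$ scores $1/15$. The only other cuts with this partition are its reverse and $\times$-cuts. The reverse and all $\times$-cuts score 0.

Any remaining cut separates $c$ from $a$ or $b$, or separates $g$ from $d$, $e$ or $f$. It thus scores at most $1/18$. So the conforming cut is selected. Both sublogs are complete, and Theorem 14 applies to them.

## 7 Conclusion

Directly-follows completeness does not suffice for IMin. On $C_R$, the required frequency is $4n^2/27+O(n)$, so the bound of [5] can be improved by the asymptotic factor $27/8$ and no further. Without loops, the requirement is exactly $n-2$ for $n\ge3$. Changing the probability table cannot remove the requirement unless, from mean frequency 2 onwards, the observed relation of non-adjacent activities is treated as certain. Replacing the average by a minimum does remove it.

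The linear term of $\kappa(n)$ remains open. So does the behaviour of IMin$^*$ on typical incomplete logs, where averaging may have advantages that a minimum does not share.

## References

1. van der Aalst, W.M.P., Weijters, A.J.M.M., Maruster, L.: Workflow mining: Discovering process models from event logs. IEEE Trans. Knowl. Data Eng. 16(9), 1128–1142 (2004)
2. Brons, D., Scheepens, R., Fahland, D.: Striking a new balance in accuracy and simplicity with the Probabilistic Inductive Miner. arXiv:2109.06288 (2021)
3. Leemans, S.J.J.: Robust Process Mining with Guarantees. LNBIP, vol. 440. Springer (2022)
4. Leemans, S.J.J., Fahland, D., van der Aalst, W.M.P.: Discovering block-structured process models from event logs – a constructive approach. In: Petri Nets 2013. LNCS, vol. 7927, pp. 311–329. Springer (2013)
5. Leemans, S.J.J., Fahland, D., van der Aalst, W.M.P.: Discovering block-structured process models from incomplete event logs. In: Petri Nets 2014. LNCS, vol. 8489, pp. 91–110. Springer (2014). Numbering refers to the version with appendices.
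6. van der Werf, J.M.E.M., Polyvyanyy, A., van Wensveen, B.R., Brinkhuis, M., Reijers, H.A.: All that glitters is not gold: Four maturity stages of process discovery algorithms. Information Systems 114, 102155 (2023)

## A Proof of Lemma 10

*Proof.* If $M$ has root $\wedge$, conforming cuts have loss 0 and all other cuts have positive loss. So let the root be $\oplus\in\{\times,\to\}$. For $n=2$, the single pair has loss at most $1/2$ if it agrees, and at least $3/4$ otherwise, by (T3).

Let $n\ge3$, $k=n-2$ and $\delta=1/(k+1)=1/(n-1)$. Suppose that a non-conforming cut $c'=(\otimes,A,B)$ has the least loss $\lambda$. Comparison with a conforming cut gives $\lambda\le\delta$.

**Step 1: $c'$ has a heavy conflict, and one of its parts is a single activity.**

*Case $\otimes\ne\oplus$.* By Lemma 3, there are at least $\min(|A|,|B|)$ heavy conflicts. If both parts had at most $n-2$ activities, we would have $\lambda\ge(1-\delta/2)/(n-2)>\delta$.

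*Case $\otimes=\oplus$.* All conflicts are heavy. We find a non-empty set $X$ inside one part with two properties:

(i) at least $|X|$ conflicts have a member in $X$;

(ii) if $X$ is moved to the other part, all newly crossing pairs agree.

First suppose that $\oplus$ is $\to$ and that some child meeting $B$ strictly precedes the last child $M_i$ meeting $A$. Take $X=\Sigma(M_i)\cap A$. Each member of $X$ conflicts with an activity of that earlier child, which gives (i). All of $A\setminus X$ lies in children before $M_i$, which gives (ii).

Otherwise, some child $M_i$ is split. For $\to$, the children before it then lie in $A$ and those after it in $B$. Let $X$ be the smaller of $\Sigma(M_i)\cap A$ and $\Sigma(M_i)\cap B$. Then (ii) holds. As in the proof of Lemma 4, every pair that crosses both $c'$ and a conforming cut of $M_i$ is a conflict, so Lemma 3 gives (i).

Say $X\subseteq A$; the other case is symmetric. For a cut, let $\Phi$ be the sum over its crossing pairs of their loss minus $\lambda$. Then $\Phi(c')=0$. After moving $X$, we have $\Phi\ge0$: either we obtain a cut, whose loss is at least $\lambda$, or the sum is empty.

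By (i), the pairs that cease to cross contribute at least $|X|(1-\delta/2-|B|\lambda)$. By (ii), the new pairs contribute at most $|X||A|(\delta-\lambda)$. If $|A|,|B|\le n-2$, the move would therefore lower $\Phi$ by at least
$$|X|\bigl(1-\delta/2-(n-2)\delta\bigr)=|X|\,\delta/2>0,$$
which is impossible. This completes Step 1.

Let $\{y\}$ be the single-activity part, let $\{x,y\}$ be a heavy conflict, and put $\varepsilon_0=\varepsilon(x,y)$. The total loss of $c'$ is $W=(n-1)\lambda\le1$. A second conflict would give $W\ge(1-\delta/2)+(1-\delta)>1$. So $\{x,y\}$ is the only conflict.

**Step 2: $\otimes\ne\wedge$ is impossible.** By (T1) and (T3),
$$1\ge W\ge1-\frac{\varepsilon_0}2+\sum_{b\ne x,y}\varepsilon(y,b)>1-\frac\delta2 .$$
Hence $\varepsilon(y,b)\le\varepsilon_0/2$ for every $b\neq x,y$, which means $|b|\ge2|x|+|y|+2\ge3k+2$. So every pair other than $\{x,y\}$ has $\varepsilon\le\delta/2$. A conforming cut $c$ has at least $n-1$ crossing pairs, and therefore
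$$(n-1)\lambda(c)\le(n-1)\frac\delta2+\frac\delta2=\frac{1+\delta}2\le1-\frac\delta2<W .$$
This contradicts the choice of $c'$.

**Step 3: $\otimes=\wedge$ is impossible.** The part $\{y\}$ contains a start and an end activity, so $y$ is both, and $\oplus=\times$. Every $b\ne x,y$ has edges in both directions with $y$. Hence $M=\times(x,K)$ for a tree $K$ containing all other activities, and $W=1-\varepsilon_0/6$.

In a loop-free tree, two activities have both edges only if their lowest common ancestor is a $\wedge$ node. So all ancestors of $y$ in $K$ are $\wedge$ nodes, and $y$ occurs exactly once in every trace of $K$. In $L$, it is directly followed by each of $n-2$ activities and also ends a trace. Thus $|y|\ge k+1$.

The conforming cut has $n-1$ crossing pairs, with total loss $W_0=\sum_{b\ne x}\varepsilon(x,b)$.

- If $K$ has no $\times$ node, all its activities occur $|y|$ times. Then $W_0=(k+1)\varepsilon_0$ and $\varepsilon_0\le1/(k+\frac32)$, so $W_0+\varepsilon_0/6<1$.
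- If $K$ has a $\times$ node, two of its activities never share a trace. Then $|y|\ge2k$ and $\varepsilon_0\le2/(3k+2)$, so
$$W_0+\frac{\varepsilon_0}6\le k\delta+\frac76\varepsilon_0\le1-\frac1{k+1}+\frac7{9k+6}<1 .$$

In both cases $W_0<W$, contradicting the choice of $c'$. Hence every cut of least loss conforms. □
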